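# Distribution-Free Tests for Equality of Several Covariance Functions Can Nearly Match Every Exact Normal-Theory Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how much power is lost when a test for equality of several covariance functions must keep its level for non-Gaussian data with unknown mean functions. We show that every exact normal-theory test can be replaced by an exact distribution-free permutation test that retains a fraction $1-\varepsilon$ of its power at every Gaussian alternative. The replacement needs a few extra curves. Their number depends only on $\varepsilon$, the level, the number of groups and the ratios of the sample sizes, and not on the test, the dimension or the covariance functions. We also show that extra curves are necessary: without them, the power can fall from nearly one to nearly the level. The main tool is a sampling inequality on the orthogonal group. It also gives a finite-sample bound, valid for every statistic of the sample covariance functions, on the distance between the permutation and normal-theory $p$-values. Exact versions of the quasi GPF and quasi $F_{\max}$ tests are presented as an illustration.

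## 1 Introduction

Whether several populations share one covariance structure is a basic question in multivariate and functional data analysis. For Gaussian samples, many exact tests are available. However, it has been known since Box (1953) that their levels depend heavily on normality. For example, Guo and Zhang (2016) report empirical sizes between 31% and 84%, at the nominal level 5%, when a normal-theory $L^2$-norm based test is applied to heavy-tailed curves.

The usual remedy is to permute the centered curves; see Pigoli et al. (2014) and Cabassi et al. (2017). Guo and Zhang (2016) calibrated their scale-invariant quasi GPF and quasi $F_{\max}$ tests in this way, and their Theorem 3 states that the permuted statistics have the right limits for Gaussian samples. Centered curves are not exchangeable, so such tests are not exact. Moreover, their power must be studied afresh for each statistic and each class of covariance functions. Exactness can be restored by centering within small subgroups, as Moses (1963) did for scalar data, at some cost in efficiency. This raises the equal-covariance function (ECF) version of a classical question: how much power does distribution-free validity cost at the Gaussian model?

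Existing answers concern particular statistics. Hoeffding (1952) showed that several permutation tests are asymptotically as powerful as their normal-theory counterparts, and Bickel and van Zwet (1978) obtained deficiencies for the two-sample location problem. Hallin and Paindaveine (2008) gave asymptotically valid and efficient rank tests for homogeneity of scatter of elliptical data in fixed dimension. In high dimensions, Kim et al. (2022) and Dobriban (2022) obtained separation rates for classes of randomization tests. He et al. (2019) compared permutation and spherical $p$-values of linear statistics, and Koning and Hemerik (2024) compared subgroup tests with rotation tests in a location model.

This paper aims to answer the question for all exact normal-theory tests at once, in finite samples and in any dimension. We show that a bounded number of extra curves pays for distribution-free validity, up to an arbitrarily small loss of power, simultaneously at all Gaussian alternatives. With no extra curves, the loss can be total. The proof rests on an inequality which says that block permutations sample the orthogonal group well. It is in the spirit of the result of Goldstein et al. (2017) that a random orthonormal basis samples the sphere well, but it concerns decompositions of $\mathbb R^N$ into large subspaces.

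The main results are stated in Section 2, and their sharpness is studied in Section 3. Section 4 gives an example. All proofs are in the Appendix.

## 2 Main Results

Let $E$ be a separable Banach space of functions on $\mathcal T$, such as $\mathcal L^2(\mathcal T)$, $C(\mathcal T)$, or $\mathbb R^J$ for curves recorded at $J$ time points. Consider $k\ge2$ independent samples
$$y_{ij}=\eta_i+v_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,k, \tag{2.1}$$
where $n_i\ge2$, the mean functions $\eta_i\in E$ are unknown, and the $v_{ij}$ are i.i.d. within each group. For Gaussian samples, the $v_{ij}$ have mean zero and covariance function $\gamma_i$, and the ECF hypothesis is
$$H_0:\ \gamma_1=\cdots=\gamma_k .$$
For general samples we consider
$$H_0^*:\ \text{all the } v_{ij}\text{ have the same distribution}.$$
The two hypotheses coincide for Gaussian samples. A test is a Borel function of the data with values in $[0,1]$. It is *distribution-free of level* $\alpha\in(0,1)$ if its rejection probability under $H_0^*$ is at most $\alpha$ for every common distribution and all mean functions. No moments are assumed.

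From $l+1$ curves $y_1,\dots,y_{l+1}$ of one group we form the $l$ Helmert contrasts
$$(y_1+\cdots+y_j-jy_{j+1})/\sqrt{j(j+1)},\qquad j=1,\dots,l .$$
Put $\nu_i=n_i-1$ and $N=\sum_i\nu_i$. A location-invariant test is a function of the array $x=(x_1,\dots,x_N)\in E^N$ of all contrasts. Let $I_i$ index the $\nu_i$ contrasts of group $i$.

The orthogonal group $O(N)$ acts on arrays by $(Ox)_r=\sum_sO_{rs}x_s$. Let $\mathcal K=O(I_1)\times\cdots\times O(I_k)$ be the subgroup that acts within groups. Using Haar probability measures, define
$$Rf(x)=\int_{O(N)}f(Ox)\,dO,\qquad Qf(x)=\int_{\mathcal K}f(gx)\,dg . \tag{2.2}$$
For Gaussian samples, the law of $x$ is always $\mathcal K$-invariant, and it is $O(N)$-invariant under $H_0$. Every function of the sample covariance functions is $\mathcal K$-invariant.

We call $\varphi$ a *rotation test of level* $\alpha$ if $R\varphi\le\alpha$ everywhere; compare Langsrud (2005). These are the normal-theory tests that we shall match. Any statistic gives such a test when it is calibrated by random rotations.

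In finite dimensions this class contains all exact tests. Indeed, let $E=\mathbb R^J$, with $J$ arbitrary and nonsingular covariance matrices. Under $H_0$, the matrix $\sum_rx_rx_r^T$ is the complete sufficient statistic of an exponential family, and $R\varphi$ is a function of it. Hence a location-invariant test that is similar, that is, has size exactly $\alpha$ throughout $H_0$, satisfies $R\varphi=\alpha$ almost everywhere. It becomes a rotation test after a change on a null set. Unbiased tests are similar, and so are covered too.

We now describe the permutation scheme, which uses the subgrouping idea of Moses (1963). Choose an integer $1\le m\le\min_i\nu_i$ and write
$$\nu_i=mb_i+f_i,\quad 0\le f_i<m,\qquad b=\min_ib_i,\qquad B=\sum_ib_i .$$
We shall refer to the following assumptions.

**Assumption A**

1. The $k$ samples are Gaussian.
2. Group $i$ contains $n_i+b_i$ curves. They are split in advance into $b_i$ subgroups of size $m+1$ and one of size $f_i+1$, and $x$ consists of the Helmert contrasts formed within these subgroups.

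Under A2, the set $I_i$ consists of $b_i$ *blocks* of $m$ indices and a remainder $F_i$ of $f_i$ indices. Under A1 and A2, the array $x$ has the same law as the contrasts of Gaussian samples of sizes $n_1,\dots,n_k$.

Let $\mathcal S\subset O(N)$ be the group that permutes the $B$ blocks $D_1,\dots,D_B$ as units and fixes the remainders. Put
$$Pf(x)=\frac1{B!}\sum_{\pi\in\mathcal S}f(\pi x). \tag{2.3}$$
Under A2 and $H_0^*$, the blocks are i.i.d. and independent of the remainders, whatever the mean functions are. Therefore every test with $P\psi=\alpha$ has rejection probability exactly $\alpha$ under $H_0^*$.

Throughout, let
$$\lambda=7\sqrt k/b .$$

**Theorem 1.** *For every bounded Borel function $f$ with $Qf=f$, we have, at every $x\in E^N$,*
$$R\big[(Pf-Rf)^2\big]\le\lambda\,R\big[(f-Rf)^2\big]. \tag{2.4}$$

Theorem 1 requires no smoothness of $f$, and its bound involves neither $E$ nor $m$. We first apply it to null distributions. Let $T$ be a $\mathcal K$-invariant statistic and let $U$ be an independent uniform variable on $(0,1)$. With $t=T(x)$, define the permutation and normal-theory $p$-values
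$$p_P=P1_{\{T>t\}}(x)+U\,P1_{\{T=t\}}(x),\qquad p_R=R1_{\{T>t\}}(x)+U\,R1_{\{T=t\}}(x).$$

**Theorem 2.** *Under A2 and $H_0^*$, $p_P$ is uniformly distributed. If A1 also holds, then for every such statistic and every common covariance function,*
$$\mathrm E(p_P-p_R)^2\le\lambda/6 . \tag{2.5}$$

Thus, when $b\to\infty$, the two tests agree with probability tending to one under $H_0$ and under all contiguous alternatives. The statistic and the dimension may vary arbitrarily with the sample sizes.

Contiguity cannot simply be dropped. Take $k=J=2$, and let group $i$ vary only in coordinate $i$. Let $\varphi$ be the indicator that the first sample covariance matrix is diagonal and the pooled one is nonsingular. Then $R\varphi=0$ and $\varphi$ has power one. But $\varphi(\pi x)=1$ for all $\pi\in\mathcal S$, so the permutation test based on this statistic has power $\alpha$. Our main theorem shows that a suitably modified test always succeeds.

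**Theorem 3.** *For every rotation test $\varphi$ of level $\alpha$ there is a test $\psi$ such that, at every $x\in E^N$,*
$$P\psi=\alpha,\qquad Q\psi\ge\big(1-4\sqrt{\lambda/\alpha}\,\big)\,Q\varphi . \tag{2.6}$$
*If $\varphi$ is unchanged when a continuous linear map is applied to every curve, then so is $\psi$. In particular, $\psi$ is scale-invariant if $\varphi$ is.*

Taking expectations in (2.6) compares the powers under any $\mathcal K$-invariant law. This includes mutually singular Gaussian populations, which are common in infinite dimensions. Choosing $m$ appropriately gives the following statement in terms of sample sizes.

**Corollary 1.** *Let $0<\varepsilon<1$ and $b_0=\lceil112\sqrt k/(\alpha\varepsilon^2)\rceil$, and suppose that $\nu_{\min}=\min_i\nu_i\ge b_0$. Let $\varphi$ be a rotation test of level $\alpha$ for sample sizes $n_1,\dots,n_k$. Then there is a distribution-free test $\psi$ of exact size $\alpha$, using at most $2b_0\nu_i/\nu_{\min}$ extra curves in group $i$, such that*
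$$\mathrm{power}(\psi)\ge(1-\varepsilon)\,\mathrm{power}(\varphi)\quad\text{at every Gaussian alternative.}$$

Consequently, any power guarantee proved for an exact normal-theory test, such as a minimax separation rate or a sharp detection boundary, carries over to a distribution-free test, up to the factor $1-\varepsilon$ and the extra curves.

If the mean functions are known, no extra curves are needed. We apply Theorem 3 to the curves $y_{ij}-\eta_i$ with $\nu_i=n_i$ and $m=1$. The relative loss of power is then at most $11k^{1/4}(\alpha\min_in_i)^{-1/2}$.

Theorem 3 describes what is attainable. Its test is given by an explicit recursion, but we do not claim that it is cheap to compute or that the constants are good. For routine use, the ordinary test of Theorem 2 is the natural choice. We also do not know whether the conclusion extends to all normal-theory tests of level $\alpha$ that are not rotation tests.

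## 3 Sharpness Studies

### 3.1 Extra curves are necessary

**Theorem 4.** *Fix any $n_1,\dots,n_k\ge2$, $\alpha\in(0,1)$ and $\varepsilon>0$. There exist $J$ and a scale-invariant rotation test $\varphi$ of level $\alpha$ for $E=\mathbb R^J$ with the following property. For every distribution-free test $\psi$ of level $\alpha$ that uses the same sample sizes, there is a Gaussian alternative with nonsingular covariance matrices at which*
$$\mathrm{power}(\varphi)\ge1-\varepsilon,\qquad\mathrm{power}(\psi)\le\alpha+\varepsilon .$$

The test $\varphi$ here is a simple extreme of pointwise variance ratios, and $\psi$ need not be a permutation test or be location-invariant. Hence no correction of the residual permutation method can be both exact and uniformly efficient at the same sample sizes. The required number of extra curves is positive by Theorem 4 and bounded by Corollary 1. We do not determine its least value.

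### 3.2 The order of the bounds

**Theorem 5.** *Let $k=2$, $E=\mathbb R$, $\nu_1=\nu_2=mb$ and $0<\alpha<1/2$. Let $\varphi$ be the one-sided $F$-test of level $\alpha$ for equal variances. Let $\varepsilon_{m,b}$ be the infimum of those $\varepsilon$ for which some test satisfies $P\psi\le\alpha$ and $Q\psi\ge(1-\varepsilon)\varphi$. Then, with expectation under $H_0$,*
$$\liminf_{b\to\infty}\liminf_{m\to\infty}\sqrt b\,\varepsilon_{m,b}>0,\qquad\liminf_{b\to\infty}\liminf_{m\to\infty}b\,\mathrm E(P\varphi-\alpha)^2>0 .$$

Thus the orders $b^{-1}$ in (2.4) and $b^{-1/2}$ in the pointwise inequality (2.6) cannot be improved.

## 4 An Illustrative Example

Let $E=C(\mathcal T)$ with $\mathcal T$ a compact interval. Under A2, put
$$\hat\gamma_i(s,t)=\nu_i^{-1}\sum_{r\in I_i}x_r(s)x_r(t),\qquad\hat\gamma=N^{-1}\sum_i\nu_i\hat\gamma_i .$$
Consider the pointwise quasi $F$-statistic of Guo and Zhang (2016), with their Gaussian variance estimator (2.14) as its denominator and the convention $0/0=0$:
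$$F(s,t)=\frac{(k-1)^{-1}\sum_i\nu_i[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2}{\hat\gamma(s,s)\hat\gamma(t,t)+\hat\gamma^2(s,t)} .$$
The quasi GPF statistic $\iint F(s,t)\,ds\,dt$ and the quasi $F_{\max}$ statistic $\sup_{s,t}F(s,t)$ are $\mathcal K$-invariant and scale-invariant. Permuting the blocks gives two tests that are exact under $H_0^*$ at every sample size, although the denominator is a Gaussian formula. By Theorem 2, under the Gaussian null their $p$-values are within $\sqrt{\lambda/6}$, in root mean square, of the exact normal-theory $p$-values. This holds however weakly the curves are correlated, which is the setting where residual permutation was liberal in the simulations of Guo and Zhang (2016).

## Appendix

### Proof of Theorem 1

Fix $x$ and regard $f$ as the function $O\mapsto f(Ox)$. Then $P$, $Q$ and $R$ are the orthogonal projections of $\mathcal L^2(O(N))$ onto the functions invariant under left multiplication by $\mathcal S$, $\mathcal K$ and $O(N)$. We must show that
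$$\|Pu\|^2\le\lambda\|u\|^2\quad\text{whenever } Qu=u,\ Ru=0 . \tag{A.1}$$
Since $\lambda>1$ for $b\le9$, we assume $b\ge10$, so that $B\ge20$.

We use two standard facts from representation theory (see Fulton and Harris, 1991).

* The symmetric $B\times B$ arrays with zero diagonal and zero row sums form an irreducible representation of the symmetric group, of dimension $B(B-3)/2$.
* For $\nu\ge2$, the traceless symmetric $\nu\times\nu$ matrices form an absolutely irreducible representation of $O(\nu)$, of dimension $(\nu+2)(\nu-1)/2\ge\nu^2/2$. The tensor product of two such spaces is therefore irreducible for the product group.

By Schur's lemma, a symmetric operator that commutes with an irreducible group action is a scalar.

*Step 1: reduction to an eigenspace.* For indices $r\ne s$, let $X_{rs}$ be differentiation along $O\mapsto\exp\{t(e_re_s^T-e_se_r^T)\}O$. These operators are skew-symmetric. The Laplacian $L=-\sum_{r<s}X_{rs}^2$ commutes with left translations, and hence with $P$, $Q$ and every $X_{rs}$. Its eigenspaces are finite-dimensional, consist of smooth functions, and span $\mathcal L^2(O(N))$. Its kernel is spanned by $1$ and $\det$. As $\mathcal K$ contains a reflection, $u$ is orthogonal to this kernel. It thus suffices to prove (A.1) for a unit vector $u$ in an eigenspace $\mathcal H$ with eigenvalue $\Lambda>0$. All operators below act on $\mathcal H$.

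Let $\pi$ be uniform on $\mathcal S$. Put $u_\pi(O)=u(\pi O)$ and $\bar u=\mathrm Eu_\pi=Pu$. Call $\pi^{-1}(I_i)$ *class* $i$. It consists of $F_i$ and $b_i$ blocks. Write $c(p)$ for the class of $D_p$; the labelling $c$ is uniform among those with $b_i$ labels equal to $i$.

The function $u_\pi$ is invariant under orthogonal transformations within classes. Hence $X_{rs}u_\pi=0$ if $r,s$ lie in one class, while $\|X_{rs}u_\pi\|^2$ takes a common value $e_{ij}$ for $r$ in class $i$ and $s$ in class $j\ne i$. Moreover,
$$\sum_{i<j}\nu_i\nu_je_{ij}=\Lambda . \tag{A.2}$$

For $p\ne q$, put $L_{pq}=-\sum_{r\in D_p,\,s\in D_q}X_{rs}^2$. Let $L_F$ be the part of $L$ in which at least one index lies in a remainder. These operators are positive semidefinite. The terms of $L$ inside a single block annihilate every $u_\pi$, so
$$\Lambda\|\bar u\|^2=\langle\bar u,L_F\bar u\rangle+\tfrac12\sum_{p\ne q}\langle\bar u,L_{pq}\bar u\rangle . \tag{A.3}$$
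By convexity, (A.2) and $f_i\le\nu_i/b$,
$$\langle\bar u,L_F\bar u\rangle\le\mathrm E\langle u_\pi,L_Fu_\pi\rangle\le\sum_{i<j}(f_i\nu_j+\nu_if_j)e_{ij}\le2\Lambda/b . \tag{A.4}$$

*Step 2: centering the coefficients.* Set $g_{pp}=0$ and, for $p\ne q$,
$$g_{pq}=\begin{cases}1,&c(p)\ne c(q),\\-(B-b_i)/(b_i-1),&c(p)=c(q)=i.\end{cases}$$
This random array is symmetric and has zero row sums. Since $L_{pq}u_\pi=0$ when $c(p)=c(q)$, we always have $\langle u_\pi,L_{pq}\bar u\rangle=g_{pq}\langle u_\pi,L_{pq}\bar u\rangle$. With the nonrandom vectors $w_{pq}=\mathrm E(g_{pq}u_\pi)$, it follows that
$$\langle\bar u,L_{pq}\bar u\rangle=\mathrm E\langle w_{pq},L_{pq}u_\pi\rangle,\qquad w_{pq}=w_{qp},\qquad\sum_qw_{pq}=0 . \tag{A.5}$$

Next,
$$\sum_{p,q}g_{pq}^2=(B-1)\sum_i\frac{b_i(B-b_i)}{b_i-1}\le\frac b{b-1}(k-1)B(B-1).$$
By Schur's lemma, the second-moment operator of $g$ is a scalar $\kappa$ on the space of symmetric arrays with zero diagonal and zero row sums. Taking traces gives
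$$\kappa\le2(k-1)\frac b{b-1}\cdot\frac{B-1}{B-3}\le3k .$$
For a real random variable $\xi$, the Cauchy–Schwarz inequality then gives $\sum_{p,q}[\mathrm E(g_{pq}\xi)]^2\le\kappa\,\mathrm E\xi^2$. Applying this to the coordinates of $u_\pi$, we obtain
$$\sum_{p,q}\|w_{pq}\|^2\le3k . \tag{A.6}$$

*Step 3: main effects.* Fix $\pi$. For $c(p)=i\ne j$, define
$$\tau_{pj}=\frac1{b_j}\sum_{q:\,c(q)=j}L_{pq}u_\pi,\qquad\bar\tau_{ij}=\frac1{b_i}\sum_{p:\,c(p)=i}\tau_{pj},\qquad\sigma_{pj}=\tau_{pj}-\tfrac12\bar\tau_{ij},$$
and set $\sigma_{p,c(p)}=0$. Note that $\bar\tau_{ij}=\bar\tau_{ji}$. Define $t_{pq}$ by
$$L_{pq}u_\pi=\sigma_{p,c(q)}+\sigma_{q,c(p)}+t_{pq}, \tag{A.7}$$
so that $t_{pq}=0$ when $c(p)=c(q)$.

For $j\ne c(p)$, the operators $M_{pj}=\sum_{q:\,c(q)=j}L_{pq}$ satisfy $0\le M_{pj}\le\Lambda$ and $\sum_{p,j}M_{pj}\le2\Lambda$. Subtracting half of a mean does not increase a sum of squares. Hence
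$$\sum_{p,j}\|\sigma_{pj}\|^2\le\frac1{b^2}\sum_{p,j}\|M_{pj}u_\pi\|^2\le\frac\Lambda{b^2}\sum_{p,j}\langle u_\pi,M_{pj}u_\pi\rangle\le\frac{2\Lambda^2}{b^2}.$$
Put $W_{pj}=\sum_{q:\,c(q)=j}w_{pq}$. This is a sum sampled without replacement from vectors that add to zero, so
$$\mathrm E\|W_{pj}\|^2=\frac{b_j(B-b_j)}{B(B-1)}\sum_q\|w_{pq}\|^2\le\frac{b_j}B\sum_q\|w_{pq}\|^2 .$$
By (A.6) and the Cauchy–Schwarz inequality,
$$\Big|\mathrm E\sum_{p\ne q}\langle w_{pq},\sigma_{p,c(q)}\rangle\Big|=\Big|\mathrm E\sum_{p,j}\langle W_{pj},\sigma_{pj}\rangle\Big|\le\frac{\sqrt{6k}\,\Lambda}b . \tag{A.8}$$
By symmetry, the same bound holds for the second term of (A.7).

*Step 4: interactions.* Fix $\pi$ and two classes $i\ne j$. For matrices $A$ indexed by class $i$ and $A'$ indexed by class $j$, define the linear map
$$\Theta(A\otimes A')=-\sum_{r,r',s,s'}A_{rr'}A'_{ss'}X_{rs}X_{r's'}u_\pi .$$
Since $\sum_{r,s}\|X_{rs}h\|^2\le\Lambda\|h\|^2$ for $h\in\mathcal H$, its squared Hilbert–Schmidt norm is
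$$\sum_{r,r',s,s'}\|X_{rs}X_{r's'}u_\pi\|^2\le\Lambda\sum_{r',s'}\|X_{r's'}u_\pi\|^2=\Lambda\nu_i\nu_je_{ij}.$$
Because $u_\pi$ is invariant within classes, $\Theta$ intertwines conjugation by $O(\nu_i)\times O(\nu_j)$ with left translation. By Schur's lemma, its restriction to the tensor product of the traceless symmetric matrices is a multiple of an isometry. For such matrices, with Frobenius norms on the right,
$$\|\Theta(A\otimes A')\|^2\le\frac{4\Lambda e_{ij}}{\nu_i\nu_j}\,\|A\|^2\|A'\|^2 .$$

Let $\Pi_p$ be the coordinate projection onto $D_p$, and let $\bar\Pi_i$ be the average of the $\Pi_p$ in class $i$. For $c(p)=i$ and $c(q)=j$,
$$t_{pq}=\Theta\big((\Pi_p-\bar\Pi_i)\otimes(\Pi_q-\bar\Pi_j)\big).$$
Both factors are traceless and symmetric, with squared norm at most $m$. Since $mb_i\le\nu_i$, the sum of $\|t_{pq}\|^2$ over these $p,q$ is at most $4\Lambda e_{ij}\le4\Lambda\nu_i\nu_je_{ij}/b^2$. By (A.2), we get $\sum_{p\ne q}\|t_{pq}\|^2\le8\Lambda^2/b^2$, and so
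$$\Big|\mathrm E\sum_{p\ne q}\langle w_{pq},t_{pq}\rangle\Big|\le2\sqrt{6k}\,\Lambda/b . \tag{A.9}$$

Combining (A.3)–(A.5) and (A.7)–(A.9) gives $\|\bar u\|^2\le(2+2\sqrt{6k})/b\le7\sqrt k/b$. ∎

### Proof of Theorem 2

Under $H_0^*$, given its $\mathcal S$-orbit, $x$ is uniform on that orbit. Hence $p_P$ is conditionally uniform.

Now assume A1. For $0<a<1$, let $\varphi_a(x)=\Pr(p_R\le a\mid x)$. This function is $\mathcal K$-invariant, and $R\varphi_a=a$. Given the $\mathcal S$-orbit, $p_R$ has distribution function $G(a)=P\varphi_a(x)$. Both $p$-values are nondecreasing in the lexicographic order of $(-T,U)$, so $p_R=G^{-1}(p_P)$ almost surely. Therefore
$$\mathrm E[(p_P-p_R)^2\mid\text{orbit}]=\int_0^1[G^{-1}(a)-a]^2da=\int_0^1[G(a)-a]^2da .$$
The last equality holds because $(y-a)^2(dy-da)$ integrates to zero along the completed graph of $G$, which joins $(0,0)$ to $(1,1)$. The law of $x$ is $O(N)$-invariant, so Theorem 1 gives $\mathrm E[G(a)-a]^2\le\lambda a(1-a)$. Integration yields (2.5). ∎

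### Proof of Theorem 3

The following lemma lets us pass from "almost everywhere" to "everywhere", which is needed for singular alternatives. Its rank argument is the standard one behind Chow's theorem.

**Lemma 1.** *Let $b\ge2$, $\rho>2^{1-b}$, and let $A$ be a Borel set with $R1_A(x)=0$. Then $(QP)^j1_A(x)<\rho^j$ for some $j$.*

*Proof.* We have $(QP)^j1_A(x)=\Pr(Ox\in A)$, where $O=\omega_jg_j\cdots\omega_1g_1$ has independent factors, with $g_l$ Haar on $\mathcal K$ and $\omega_l$ uniform on $\mathcal S$. Put $\pi_0=I$ and $\pi_l=\omega_l\cdots\omega_1$. Then $\pi_1,\pi_2,\dots$ are i.i.d. uniform. Given them, $O$ equals $\pi_j$ times a product of independent Haar elements of the groups $\mathcal K_l=\pi_l^{-1}\mathcal K\pi_l$, $l=j-1,\dots,0$.

Divide these groups into consecutive windows of length $\ell$. Call a window *good* if its Lie algebras together generate that of $O(N)$.

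The bracket of the generators for $(r,s)$ and $(s,r')$ is, up to sign, the generator for $(r,r')$. Hence a window can be bad only if some nonempty proper set $V$ of indices is a union of classes in each of its $\ell$ partitions. The first partition leaves at most $2^k$ candidates for $V$. Passing to the complement, we may assume that $V$ contains at most $B/2$ blocks; fix one of them. In each later partition, its class contains at least $b-1$ other blocks, sampled uniformly without replacement. They all lie in $V$ with probability at most $2^{1-b}$. So the windows are bad independently, each with probability at most
$$\beta=2^k\,2^{(1-b)(\ell-1)} .$$
Choose $\ell$ so large that $\beta<\min(1,\rho^\ell)$.

Let $d=\dim O(N)$. We claim that $d$ good windows make the conditional law of $O$ absolutely continuous. Diagonal sign matrices normalize every $\mathcal K_l$, so we may move them to the left and work with the identity components. A partial product is then a real-analytic map $\Phi$ on a connected manifold. Its maximal rank cannot decrease when factors are added.

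Suppose that this rank is $d'<d$. Near a point of rank $d'$, the image of $\Phi$ is a $d'$-dimensional submanifold $\mathcal M$. Append a good window. If the maximal rank remained $d'$, then differentiating at the identity in the new factors would show that their vector fields are everywhere tangent to $\mathcal M$. Their brackets would be tangent too, which forces $d'=d$, a contradiction. Hence each good window increases the rank until it reaches $d$. An analytic map of maximal rank $d$ on a connected manifold has a null critical set, which proves the claim.

Since $\{O:Ox\in A\}$ is Haar null, for $j\ge d$ we obtain
$$(QP)^{\ell j}1_A(x)\le\Pr(\text{fewer than } d\text{ of the } j\text{ windows are good})\le j^d\beta^{\,j-d}.$$
This is less than $\rho^{\ell j}$ for large $j$. ∎

We now prove Theorem 3. Put $\theta=\sqrt{\lambda/\alpha}$ and $\varepsilon=2\theta$. If $4\theta\ge1$, take $\psi\equiv\alpha$. Otherwise $b\ge2$. Replacing $\varphi$ by $Q\varphi$, we may assume that $\varphi$ is $\mathcal K$-invariant. All the estimates below hold on every $O(N)$-orbit.

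*Step 1: scaling down the test.* Define
$$h=(P\varphi/\alpha-1)_+,\qquad\psi_0=\frac{(1-\varepsilon)\varphi}{1+h},\qquad A_1=\{Qh>2\theta\}.$$
The function $h$ is $\mathcal S$-invariant, so $P\psi_0\le(1-\varepsilon)\alpha$. Outside $A_1$,
$$Q\psi_0\ge(1-\varepsilon)\varphi\,(1-Qh)\ge(1-4\theta)\varphi . \tag{A.10}$$
Since $R\varphi\le\alpha$, we have $h\le|P\varphi-R\varphi|/\alpha$. Theorem 1 gives $R(h^2)\le\theta^2$, and hence $Rh\le\theta$. The adjoint form of (A.1) gives $R[(Qh-Rh)^2]\le\lambda\theta^2$. By Chebyshev's inequality, $R1_{A_1}\le\lambda$.

*Step 2: peeling the exceptional set.* This step is modelled on the peeling of small sets in expander graphs. Define recursively
$$Z_j=\{P1_{A_j}>\varepsilon\alpha\},\qquad A_{j+1}=A_j\cap\{Q1_{Z_j}>\varepsilon\}.$$
The sets $A_j$ are decreasing and $\mathcal K$-invariant. The sets $Z_j$ are decreasing and $\mathcal S$-invariant.

Put $a_j=R1_{A_j}\le\lambda$. Using the self-adjointness of $Q$ and $P$, Theorem 1, and $\varepsilon^2\alpha=4\lambda$, we find
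$$a_{j+1}\le\frac{R[1_{A_j}Q1_{Z_j}]}\varepsilon=\frac{R[1_{Z_j}P1_{A_j}]}\varepsilon\le\frac{R[(P1_{A_j})^2]}{\varepsilon^2\alpha}\le\frac{a_j^2+\lambda a_j}{4\lambda}\le\frac{a_j}2 .$$
Thus $A_\infty=\bigcap_jA_j$ satisfies $R1_{A_\infty}=0$.

On $A_{j+1}$ we have $QP1_{A_j}\ge\varepsilon\alpha\,Q1_{Z_j}\ge4\lambda$. Letting $j\to\infty$ gives $QP1_{A_\infty}\ge4\lambda1_{A_\infty}$. Iterating,
$$(QP)^j1_{A_\infty}\ge(4\lambda)^j1_{A_\infty}\quad\text{for all } j .$$
Since $4\lambda>1/b\ge2^{1-b}$, Lemma 1 shows that $A_\infty$ is empty.

*Step 3: assembling the test.* Let $C=\bigcup_j(A_j\setminus Z_j)$. An $\mathcal S$-orbit that lies in every $Z_j$ does not meet $C$. For any other orbit, let $j$ be the first index for which it lies outside $Z_j$. On this orbit $C$ coincides with $A_j$. In both cases $P1_C\le\varepsilon\alpha$.

Every $x\in A_1$ belongs to some $A_j\setminus A_{j+1}$. As $A_j$ is $\mathcal K$-invariant,
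$$Q1_C(x)\ge1-Q1_{Z_j}(x)\ge1-\varepsilon . \tag{A.11}$$
Set $\psi_1=\max(\psi_0,1_C)$. Then $P\psi_1\le\alpha$, and (A.10) and (A.11) give $Q\psi_1\ge(1-4\theta)\varphi$ everywhere. The test
$$\psi=\psi_1+(1-\psi_1)\frac{\alpha-P\psi_1}{1-P\psi_1}$$
satisfies (2.6).

Finally, a linear map applied to every curve commutes with the action of $O(N)$. Each step of the construction therefore preserves invariance under such a map. ∎

### Proof of Corollary 1

Take $m=\lfloor\nu_{\min}/b_0\rfloor$ in A2. Then $b\ge b_0$, $b_i\le2b_0\nu_i/\nu_{\min}$, and $4\sqrt{\lambda/\alpha}\le\varepsilon$. The identity $P\psi=\alpha$ gives exact size under $H_0^*$. Under a Gaussian alternative, the contrasts used by $\psi$ and by $\varphi$ have the same $\mathcal K$-invariant law. Hence
$$\mathrm E\psi=\mathrm EQ\psi\ge(1-\varepsilon)\mathrm EQ\varphi=(1-\varepsilon)\mathrm E\varphi .\qquad∎$$

### Proof of Theorem 4

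Assume that $n_1$ is the largest sample size, and put $n=\sum_in_i$. For a small $\delta>0$, let $J=\lceil\delta^{-(\nu_1-1/2)}\rceil$.

*The normal-theory test.* For $t=1,\dots,J$, let
$$Y(t)=\sum_{r\in I_1}x_r^2(t)\Big/\sum_{r=1}^Nx_r^2(t),$$
with $Y(t)=1$ if the denominator vanishes. Let $\varphi$ reject when $\min_tY(t)\le c$, where $c$ is the $\alpha/J$ quantile of $\mathrm{Beta}(\nu_1/2,(N-\nu_1)/2)$. The union bound gives $R\varphi\le\alpha$.

As $\delta\to0$, the quantile $c$ is of order $J^{-2/\nu_1}$, so $c/\delta^2\to\infty$. Consider Gaussian alternatives in which, at some coordinate, group 1 has variance $\delta^2$ and all other groups have variance 1. There $Y(t)=O_p(\delta^2)$, so the power of $\varphi$ tends to one uniformly over these alternatives.

*A mixture of null distributions.* Select $M$ distinct coordinates uniformly at random. Given this selection, let all the $v_{ij}$ be i.i.d. with independent coordinates. Their law is $(1-\omega)N(0,1)+\omega N(0,\delta^2)$ at the selected coordinates and $N(0,1)$ elsewhere. Each such law satisfies $H_0^*$.

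Let $A_l$ be the set of subjects that draw the component $N(0,\delta^2)$ at the $l$th selected coordinate. Define
$$\mathcal E=\{|A_l|\le n_1\text{ for all } l,\text{ and some } A_l\text{ equals group 1}\}.$$
We have $\Pr(|A_l|>n_1)\le2^n\omega^{n_1+1}$ and $\Pr(A_l=\text{group 1})=\omega^{n_1}(1-\omega)^{n-n_1}$. With $M=\lceil\omega^{-n_1-1/2}\rceil$, it follows that $\Pr(\mathcal E)\to1$ as $\omega\to0$. Fix $\omega$ so that $\Pr(\mathcal E^c)\le\varepsilon/3$. Neither $\omega$ nor $M$ depends on $\delta$.

*Hiding the unwanted coordinates.* Condition on sets $A_1,\dots,A_M$ for which $\mathcal E$ holds. The contrasts at the $l$th selected coordinate have law $N(0,V_l)$ with $V_l\le I_N$. Call this coordinate *visible* if $A_l$ is an entire group of size $n_1$, and *hidden* otherwise.

The Helmert contrasts of independent variables with variances $d_1,\dots,d_{n_i}$ have a covariance matrix with determinant $n_i^{-1}\sum_j\prod_{j'\ne j}d_{j'}$. Hence the density ratio of $N(0,V_l)$ to $N(0,I_N)$ is at most
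$$(\det V_l)^{-1/2}\le C_0\,\delta^{-\sum_i(|A_l\cap\text{group } i|-1)_+},\qquad C_0=\prod_in_i^{1/2}.$$
At a hidden coordinate, either $|A_l|\le n_1-1$, or $|A_l|=n_1$ and $A_l$ meets at least two groups. In both cases the sum in the exponent is at most $\nu_1-1$.

Replace the hidden coordinates by $N(0,I_N)$ one at a time. At each step, condition on the positions and values of the other $M-1$ selected coordinates. The coordinate being replaced is then uniformly located among $J-M+1$ coordinates, the rest of which are independent and standard normal. By the usual second-moment calculation, the chi-squared divergence for this replacement is at most
$$C_0\,\delta^{-(\nu_1-1)}/(J-M+1)=O(\delta^{1/2}).$$
So all the replacements together change the law of the contrasts by $O(M\delta^{1/4})$ in total variation.

The resulting law is a mixture of contrast laws of Gaussian alternatives with diagonal covariance matrices whose diagonal entries lie in $\{1,\delta^2\}$. Each has a coordinate where only group 1 has variance $\delta^2$. Fix $\delta$ so that the total variation error is at most $\varepsilon/3$ and $\varphi$ has power at least $1-\varepsilon$ at all these alternatives.

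*The mean functions.* In both mixtures, let the $\eta_i$ be independent $N(0,\tau^2I_J)$. As $\tau\to\infty$, the joint law of the contrasts and the sample means approaches, in total variation, the product of the contrast law and this prior. Fix $\tau$ so that the two resulting errors add to at most $\varepsilon/3$.

A distribution-free test $\psi$ has expectation at most $\alpha$ under the null mixture, and hence at most $\alpha+\varepsilon/3$ given $\mathcal E$. Its average power under the mixture of alternatives is therefore at most $\alpha+\varepsilon$. So its power is at most $\alpha+\varepsilon$ at one of them. ∎

### Proof of Theorem 5

Let the $x_r$ be i.i.d. $N(0,1)$. If $P\psi\le\alpha$ and $Q\psi\ge(1-\varepsilon)\varphi$, then
$$(1-\varepsilon)\alpha\le\mathrm E(\psi\varphi)\le\mathrm E\min(\alpha,P\varphi)=\alpha-\mathrm E(P\varphi-\alpha)_+ .$$
Thus, for every $\mathcal S$-invariant $h$ with values in $[0,1]$,
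$$\alpha\varepsilon_{m,b}\ge\mathrm E(P\varphi-\alpha)_+\ge\mathrm E[(P\varphi-\alpha)h]=\mathrm{Cov}(\varphi,h). \tag{A.12}$$

Put $\xi_p=(2m)^{-1/2}\sum_{r\in D_p}(x_r^2-1)$, and let $h$ be the indicator of $\sum_p(\xi_p-\bar\xi)^2>2b$. As $m\to\infty$, the $2b$ variables $\xi_p$ converge to independent standard normals. Hence $(\varphi,h)$ converges in law to
$$\big(1_{\{Z>z\}},\ 1_{\{Z^2+\chi^2>2b\}}\big).$$
Here $Z\sim N(0,1)$ is the normalized contrast between the two groups, $z>0$ is its upper $\alpha$-quantile, and $\chi^2$ is an independent chi-squared variable with $2b-2$ degrees of freedom. If $q_b$ denotes the density of $\chi^2$, the limiting covariance is
$$\mathrm E\Big[(1_{\{Z>z\}}-\alpha)\int_0^{Z^2}q_b(2b-y)\,dy\Big].$$
As $b\to\infty$, $\sqrt b\,q_b(2b-y)$ is uniformly bounded and tends to $(8\pi)^{-1/2}$. By dominated convergence, $\sqrt b$ times this covariance tends to $ze^{-z^2/2}/(4\pi)>0$. Both assertions now follow from (A.12) and Jensen's inequality. ∎
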